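\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ER}{Erd\H{o}s-R\'enyi }

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf Smoothness and fine structure of the\\[2mm] resistance distance distribution\\[3mm] in large sparse random graphs}
\vskip 10mm
{\bf ABSTRACT}
\end{center}

\noindent We study the limiting distribution of the resistance distance between two vertices in the giant component of an \ER graph of fixed mean degree $c>1$. Akara-pipattana, Chotibut and Evnin observed sharp peaks in this distribution and suggested that it is not a smooth curve. We prove that it has an infinitely differentiable density for every $c>1$, and we find the order of its regularity: the Fourier transform is $O(e^{-b\sqrt{|\xi|}})$ for some $b>0$, but not for every $b$. This follows from a theorem on Galton-Watson trees without leaves and with a non-constant number of offspring. The resistance of such a tree has a smooth density on the real line if and only if the offspring law has all moments. Its Fourier transform obeys the above bound for some $b>0$ if and only if the offspring law has an exponential moment. We also show that narrow peaks are present in the limit. At large $c$, the density has at least a constant times $c$ local maxima. As $c\to\infty$, the rescaled distribution converges weakly to a Gaussian, while its overlap with that Gaussian tends to zero.

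\section{Introduction}

If each edge of a graph is made into a unit resistor, the resistance measured between two vertices is a metric, the {\it resistance distance} \cite{KR}. It depends on all paths between the two vertices and governs the commute times of random walks \cite{LP}. In random graphs whose degrees grow quickly enough with the size, it is close to the sum of the two inverse degrees \cite{LRH,Syl}. When the mean degree stays finite, vertices at every distance from the two terminals contribute, and the distribution is much harder to describe.

Akara-pipattana, Chotibut and Evnin \cite{ACE} studied this distribution for the \ER graph with $N\to\infty$ vertices and fixed mean degree $c$. Their saddle point calculation reproduces its overall shape and gives, at large $c$, a Gaussian of mean $2/c$ and variance $2/c^3$. Their simulations also showed narrow peaks that survive averaging, are absent from the saddle point curve, and could not be matched to sums of inverse degrees. They ended with the tentative conjecture that the limiting distribution is not a smooth curve.

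The limit itself was identified by Grimmett and Kesten \cite{GK1,GK2} as the law of the sum of two independent resistances of Galton-Watson trees. Lyons, Pemantle and Peres \cite{LPP} asked whether the conductance of such a tree has an absolutely continuous law. The difficulty is that all the randomness is discrete. For related random continued fractions, both singular and absolutely continuous laws occur \cite{Lyons,SSU}. A continuous density is known for a tree with continuously distributed edge lengths \cite{CLG}, where the lengths provide the smoothing. We know of no earlier differentiability result for unit resistors.

Our aim is to determine how smooth the distribution is. We prove that, for every $c>1$, it has a $C^\infty$ density, which disproves the conjecture of \cite{ACE}. The upper envelope of its Fourier transform decays exponentially in $\sqrt{|\xi|}$, with a rate that is positive and finite. The same holds for the resistance of any Galton-Watson tree without leaves whose offspring law is non-constant and has an exponential moment. If the offspring law only has all moments, the density is still smooth, so for these laws we obtain much more than was asked in \cite{LPP}. Both moment conditions are necessary. Finally, we show that at large $c$ the smooth density consists of many narrow peaks, and we locate them.

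The square root has an electrical explanation, which we give only as motivation. The derivative of the total resistance with respect to the resistance of a subtree is the square of the fraction of the current entering that subtree. Frequency $\xi$ therefore resolves the subtrees that carry a fraction about $|\xi|^{-1/2}$. Since current is conserved, there are about $|\xi|^{1/2}$ of them, and each should reduce the Fourier transform by a constant factor.

Several ideas in the proof come from other settings. Stopping a random matrix product at a scale set by the frequency is used in \cite{Li}. Improving Fourier decay through a fixed point equation is a standard device, see for example \cite{FJ}. Our two-component auxiliary field, related to the one in \cite{ACE}, follows the treatment of the Anderson model in \cite{CK,AK}. Exponential decay for convolution equations, and its proof by bounded weights and continuity, come from the theory of solitary waves \cite{BL,EHL}. Apart from textbook facts, the only result we use without proof is the theorem of Grimmett and Kesten.

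Section~\ref{setup} introduces the tree representation and states the results. In section~\ref{smooth}, we obtain a small power of Fourier decay and improve it to smoothness. Section~\ref{field} proves exponential decay in $\sqrt{|\xi|}$, and section~\ref{sharp} shows that the rate is finite. Section~\ref{peaks} treats the peaks at large $c$. A discussion follows, and two technical estimates are proved in the appendices.

\section{Resistance distance distribution and its tree representation}\label{setup}

Let $Z$ be a non-constant random variable with values in $\{1,2,\ldots\}$. Write $p_n=\PP(Z=n)$ and $G(s)=\sum_n p_ns^n$, so that $p_1<1$. Consider the Galton-Watson tree with offspring variable $Z$ and unit resistors on its edges. Let $R^{(n)}$ be the resistance between the root and the short-circuited $n$th generation, and let $R$ be the increasing limit of $R^{(n)}$. We put
\[
C=\frac1R,\qquad X=\frac1{1+R}=\frac{C}{1+C},\qquad \varphi(\xi)=\E e^{i\xi R}.
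\]
The series and parallel laws give
\begin{equation}\label{rec}
C=X_1+\cdots+X_Z,
\end{equation}
where the $X_i$ are independent copies of $X$, independent of $Z$. In particular, $C\le Z$.

Now fix $c>1$, and let $\Omega_{12}$ be the resistance between vertices 1 and 2 of the \ER graph with $N$ vertices and edge probability $c/N$. By \cite[Theorem 3]{GK2}, $\Omega_{12}$ converges in distribution on $[0,\infty]$ to the sum of the resistances of two independent Galton-Watson trees with Poisson($c$) offspring. The limit is finite with probability $(1-u)^2$, where $u<1$ solves $u=e^{-c(1-u)}$. This is also the limiting probability that the two vertices are connected, and that both lie in the giant component.

Finite branches carry no current. Removing them from a surviving Poisson tree leaves a Galton-Watson tree \cite{LP} with
\begin{equation}\label{poisson}
G(s)=\frac{e^{\lambda s}-1}{e^\lambda-1},\qquad \lambda=c(1-u).
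\end{equation}
Hence, conditioned on being finite, $\Omega_{12}$ converges in distribution to $\Omega=R_1+R_2$, where $R_1,R_2$ are independent copies of $R$ for the law (\ref{poisson}). This is the limiting resistance distance distribution of the giant component. We regard densities as functions on all of $\RR$, equal to zero on the negative half-line.

\begin{theorem}\label{thER}
For every $c>1$, the variable $\Omega$ has a density $P_c$ in the Schwartz space. There is $b_c\in(0,\infty)$ such that
\begin{equation}\label{rate}
\limsup_{\xi\to\infty}\frac{\ln|\E e^{i\xi\Omega}|}{\sqrt\xi}=-b_c.
\end{equation}
Moreover, the uniform Gevrey order of $P_c$ is exactly 2, in the sense that
\begin{equation}\label{gevrey}
0<\limsup_{k\to\infty}\left(\frac{\sup_\rho|P_c^{(k)}(\rho)|}{(k!)^2}\right)^{1/k}<\infty.
\end{equation}
\end{theorem}

This will be deduced from the following statement about trees.

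\begin{theorem}\label{thtree}
Let $Z\ge1$ be non-constant.
\begin{enumerate}
\item[(i)] $R$ has a density in $C^\infty(\RR)$ if and only if $\E Z^k<\infty$ for all $k$. In that case, $R$, $C$ and $X$ have Schwartz densities.
\item[(ii)] $\varphi(\xi)=O(e^{-b\sqrt{|\xi|}})$ for some $b>0$ if and only if $\E s^Z<\infty$ for some $s>1$.
\item[(iii)] The estimate $\varphi(\xi)=O(e^{-b\sqrt{|\xi|}})$ fails for all sufficiently large $b$.
\end{enumerate}
\end{theorem}

To describe the peaks, return to the law (\ref{poisson}). Let $Z_1,Z_2$ be the root degrees of the two trees defining $\Omega$, and let $m=\E X$.

\begin{theorem}\label{thpeaks}
As $c\to\infty$, one has $1/m=1+1/c+O(c^{-2})$, and the following hold.
\begin{enumerate}
\item[(i)] $(\Omega-2/c)/\sqrt{2/c^3}$ converges in distribution to a standard Gaussian.
\item[(ii)] If $n_1/c\to1$ and $n_2/c\to1$, then, conditioned on $(Z_1,Z_2)=(n_1,n_2)$,
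\[
\frac{c^3}{\sqrt2}\left[\Omega-\frac1m\left(\frac1{n_1}+\frac1{n_2}\right)\right]
\]
converges in distribution to a standard Gaussian.
\item[(iii)] If $Q_c$ are probability densities with $\sup Q_c=o(c^2)$, then $\int\min(P_c,Q_c)\to0$. This applies to the Gaussian of mean $2/c$ and variance $2/c^3$.
\item[(iv)] There are constants $\delta,K>0$ such that, for large $c$, the window $|\rho-2/c|\le2c^{-3/2}$ contains at least $\delta c$ disjoint intervals on each of which $P_c$ is at most $Kc^{3/2}$ at both endpoints and at least $\delta c^2$ somewhere inside.
\end{enumerate}
\end{theorem}

Below, $K$ denotes a positive constant that may change from line to line. It may depend on the offspring law, except in section~\ref{peaks}. For random variables, $\|\cdot\|_k$ is the $L^k$ norm. We begin with a moment bound.

\begin{lemma}\label{moments}
For $k\ge1$, put $\kappa_k=\|1/Z\|_k<1$. Then $\|R\|_k\le\kappa_k/(1-\kappa_k)\le Kk$. Also, $R$ is not almost surely constant.
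\end{lemma}

\begin{proof}
The inequality between the harmonic and arithmetic means gives
\[
R^{(n+1)}\le Z^{-2}\sum_{i\le Z}(1+R_i^{(n)}).
\]
Minkowski's inequality, applied conditionally on $Z$, gives $\|R^{(n+1)}\|_k\le\kappa_k(1+\|R^{(n)}\|_k)$. Starting from $R^{(0)}=0$, we obtain the first bound. If $\E[1/Z]=e^{-a}$, then $\kappa_k\le e^{-a/k}$, so $\kappa_k/(1-\kappa_k)\le k/a$. If $R$ were constant, (\ref{rec}) would force $Z$ to be constant.
\end{proof}

\section{Smoothness of the density}\label{smooth}

\subsection{Exploration of a single ray}

We first reveal enough of the tree to locate $X$ accurately, while keeping some randomness at every finer scale.

\begin{lemma}\label{ray}
Suppose $\E Z<\infty$. There are $K_0,\theta_0,\eta>0$ with the following property. For each $Q>1$, there are a $\sigma$-field $\mathcal G$ of events concerning the tree and $\mathcal G$-measurable variables $\bar X\in[0,1]$ and $q\ge Q$ such that:
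\begin{enumerate}
\item[(a)] $\E(X-\bar X)^2\le Q^{-4}\,\E R^2$;
\item[(b)] $\PP(q>TQ)\le K_0/T$ for all $T\ge1$;
\item[(c)] almost surely, $|\E[e^{i\xi X}\mid\mathcal G]|\le1-\eta$ for all $|\xi|>\theta_0q^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $o_0$ be the root and $o_j$ the first child of $o_{j-1}$. A vertex used as a subscript refers to the subtree rooted there. Let $a_j$ be the sum of the $X$-values of the children of $o_{j-1}$ other than $o_j$. The $a_j$ are independent and identically distributed, with $\E a_1<\infty$ and $\PP(a_1>0)>0$. The subtree at $o_k$ has the original law and is independent of $\mathcal F_k=\sigma(a_1,\ldots,a_k)$. The same holds when $k$ is a bounded stopping time. By (\ref{rec}),
\begin{equation}\label{compose}
X=\Gamma_k(X_{o_k}),\qquad \Gamma_k=g_{a_1}\circ\cdots\circ g_{a_k},\qquad g_a(x)=\frac{x+a}{x+1+a}.
\end{equation}

The matrix of $g_a$ has determinant 1. Let $(\alpha_k,\beta_k)$ be the bottom row of the product matrix representing $\Gamma_k$, and put $q_k=\alpha_k+\beta_k$. Then $(\alpha_0,\beta_0)=(0,1)$, $\alpha_k=q_{k-1}$ and $\beta_k=a_kq_{k-1}+\beta_{k-1}$. Therefore
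\[
q_k\ge k+1,\qquad (1+a_k)q_{k-1}\le q_k\le(2+a_k)q_{k-1},
\]
and direct substitution gives
\begin{equation}\label{zoom}
X=\Gamma_k(1)-\frac1{q_k^2}\,\frac{R_{o_k}}{1+s_kR_{o_k}},\qquad s_k=\frac{\beta_k}{q_k}\in[0,1].
\end{equation}
Let $\tau(Q)$ be the first $k$ with $q_k\ge Q$, a bounded stopping time. Take $\mathcal G=\mathcal F_{\tau(Q)}$, $\bar X=\Gamma_{\tau(Q)}(1)$ and $q=q_{\tau(Q)}$. Then (a) follows from (\ref{zoom}).

To control the overshoot, let $\sigma$ be a bounded stopping time, let $Q'>1$ and $\tau=\tau(Q')$, and work on the event $q_\sigma<Q'$. For $k<\tau$,
\[
\min(q_{k+1},2Q')-q_k\ge q_k\min(a_{k+1},1).
\]
The left-hand sides telescope, so
\[
\E\Big[\sum_{\sigma\le k<\tau}q_k\Bigm|\mathcal F_\sigma\Big]\le\frac{2Q'}{\E\min(a_1,1)}.
\]
Markov's inequality gives $\PP(q_{k+1}>TQ'\mid\mathcal F_k)\le(2+\E a_1)q_k/(TQ')$. Summing over $\sigma\le k<\tau$, we find
\begin{equation}\label{over}
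\PP(q_{\tau(Q')}>TQ'\mid\mathcal F_\sigma)\le\frac{K_0}T,\qquad K_0=\frac{2(2+\E a_1)}{\E\min(a_1,1)}.
\end{equation}
The case $\sigma=0$ is (b).

Choose $\rho_1<\rho_2$ in the support of $R$, and put $\theta_0=1/(\rho_2-\rho_1)$. For $0<\theta\le\theta_0$ and $s\in[0,1]$, the values of $\theta\rho/(1+s\rho)$ at these two points differ by a number in $(0,1]$. Thus $e^{i\theta R/(1+sR)}$ is not almost surely constant. By compactness, there is $\eta>0$ such that
\begin{equation}\label{gap}
\big|\E e^{i\theta R/(1+sR)}\big|\le1-2\eta\qquad\text{for }\ \frac{\theta_0}{4K_0^2}\le\theta\le\theta_0,\quad 0\le s\le1.
\end{equation}
On the event $|\xi|>\theta_0q^2$, apply (\ref{over}) with $\sigma=\tau(Q)$, $Q'=\sqrt{|\xi|/\theta_0}$ and $T=2K_0$. With conditional probability at least $1/2$, the number $\theta=|\xi|/q_{\tau(Q')}^2$ lies in the range of (\ref{gap}). Conditioning further on $\mathcal F_{\tau(Q')}$ and using (\ref{zoom}) proves (c) for each fixed $\xi$. Conditional characteristic functions are continuous, so it holds for all $\xi$ simultaneously.
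\end{proof}

\subsection{A small power of Fourier decay}

We now collect the factor $1-\eta$ from logarithmically many disjoint subtrees.

\begin{proposition}\label{power}
If $\E Z<\infty$, there is $\eps>0$ such that $|\E e^{i\xi X}|\le K(1+|\xi|)^{-\eps}$.
\end{proposition}

\begin{proof}
We may take $\xi$ large and positive. Put $n=\lfloor\delta\ln\xi\rfloor$, where $\delta>0$ is fixed so that $(1+\E Z)^n\le\xi^{1/40}$. Let $d_j$ be the number of children of $o_{j-1}$, and set
\[
B=\{j\le n:d_j\ge2\},\qquad \Pi=\prod_{j\le n}(1+d_j).
\]
For $j\in B$, let $Y_j$ be the $X$-value of the second child of $o_{j-1}$. Condition on the whole tree outside the subtrees of these second children. The subtrees remain independent copies of the original tree, and (\ref{compose}) expresses $X$ as a function $\Phi(Y)$ of $Y=(Y_j)_{j\in B}$.

For $y\in[0,1]^B$, let $C_j(y)\in[0,d_j]$ be the resulting conductance at $o_{j-1}$. The chain rule gives $\partial_j\Phi=\prod_{i\le j}(1+C_i)^{-2}$ and $0\le\partial_lC_i\le1$. Hence, throughout the cube,
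\begin{equation}\label{derivs}
\partial_j\Phi\ge\Pi^{-2},\qquad |\partial_l\partial_j\Phi|\le2n.
\end{equation}
Apply Lemma~\ref{ray} to each subtree with $Q=\xi^{1/3}$, obtaining $\mathcal G_j$, $\bar Y_j$ and $q^{(j)}$. Replace $\xi\Phi(Y)$ by its linearization at $\bar Y$. By (a) and (\ref{derivs}), the expected absolute error is at most $Kn^3\xi^{-1/3}$. The $Y_j$ are still independent after conditioning on all the $\mathcal G_j$. If $\psi_j$ denotes the conditional characteristic function of $Y_j$, it follows that
\[
|\E e^{i\xi X}|\le\E\prod_{j\in B}|\psi_j(\xi_j)|+Kn^3\xi^{-1/3},\qquad \xi_j=\xi\,\partial_j\Phi(\bar Y).
\]

By Markov's inequality and (b), outside an event of probability at most $\xi^{-1/40}+K_0n\xi^{-1/20}$ we have $\Pi\le\xi^{1/20}$ and $q^{(j)}\le\xi^{1/3+1/20}$ for all $j\in B$. Then $\xi_j\ge\xi^{9/10}>\theta_0(q^{(j)})^2$, and (c) bounds the product by $(1-\eta)^{|B|}$. Finally,
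\[
\E(1-\eta)^{|B|}=\big(1-\eta(1-p_1)\big)^n.
\]
Every term is thus bounded by a constant times a negative power of $\xi$.
\end{proof}

\subsection{From a small power to all derivatives}\label{boot}

For a finite measure $\nu$ on $\RR$, define its Sobolev index by
\[
\sigma(\nu)=\sup\Big\{s:\int|\hat\nu(\xi)|^2(1+\xi^2)^s\,d\xi<\infty\Big\}\in[-\tfrac12,\infty].
\]
Let $J$ denote the push-forward of measures under $x\mapsto1/x$. The next lemma is proved in Appendix~\ref{appsob}.

\begin{lemma}\label{inversion}
Let $\nu$ be a positive measure on $(0,\infty)$ with $\int x^k\,d\nu<\infty$ for all $k\in\mathbb Z$. Then $\sigma(J\nu)=\sigma(\nu)$. If $\sigma(\nu)=\infty$, then $\nu$ has a Schwartz density.
\end{lemma}

Assume that $Z$ has all moments. By Lemma~\ref{moments} and $C\le Z$, the variables $R$, $C$ and $X$ have all positive and negative moments. Let $r$ and $\mu$ be the laws of $R$ and $X$. Since $J\mu$ is the translate of $r$ by 1, we have $\sigma(\mu)=\sigma(r)$.

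By (\ref{rec}), the law of $C$ is $p_1\mu+\nu$, where $\nu=\sum_{n\ge2}p_n\mu^{*n}$. Applying $J$ and taking Fourier transforms gives
\[
(1-p_1e^{i\xi})\,\varphi(\xi)=\widehat{J\nu}(\xi).
\]
As $p_1<1$, this shows that $\sigma(r)=\sigma(J\nu)=\sigma(\nu)$. On the other hand, Proposition~\ref{power} gives
\[
|\hat\nu(\xi)|\le|\hat\mu(\xi)|^2\le K(1+|\xi|)^{-\eps}|\hat\mu(\xi)|.
\]
Therefore $\sigma(\mu)=\sigma(\nu)\ge\sigma(\mu)+\eps$, which forces $\sigma(\mu)=\infty$. By Lemma~\ref{inversion}, $R$, $C$ and $X$ have Schwartz densities. From now on, $r$ also denotes the density of $R$.

\subsection{Necessity of the moment conditions}\label{necessity}

For any offspring law, the law of large numbers and (\ref{rec}) give
\begin{equation}\label{tail}
\PP(Z\ge n)\le2\,\PP\Big(R\le\frac2{n\,\E X}\Big)\qquad\text{for large }n.
\end{equation}
A density in $C^\infty(\RR)$ that vanishes on the negative half-line vanishes to every order at 0. If $R$ has such a density, (\ref{tail}) shows that $Z$ has all moments. This completes the proof of Theorem~\ref{thtree}(i).

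Suppose next that $|\varphi(\xi)|\le K_be^{-b\sqrt{|\xi|}}$. Fourier inversion gives
\begin{equation}\label{derbound}
\sup|r^{(k)}|\le K_b\,(2k+1)!\;b^{-2k-2}.
\end{equation}
Taylor's formula at 0 then gives $\PP(R\le\rho)\le K_b(2j\rho/b^2)^j$ for every integer $j\ge1$. Taking $j=\lfloor b^2/(2e\rho)\rfloor$, we get $\PP(R\le\rho)=O(e^{-b^2/(6\rho)})$. By (\ref{tail}),
\begin{equation}\label{exptail}
\PP(Z\ge n)=O\big(e^{-nb^2\E X/12}\big).
\end{equation}
This proves the `only if' part of Theorem~\ref{thtree}(ii).

\section{Auxiliary field analysis}\label{field}

In this section, $Z$ has an exponential moment, and we prove the remaining part of Theorem~\ref{thtree}(ii). We write the frequency as $\xi=|x|^2$ with $x\in\RR^2$. The variable $x$ plays the role of a current, and parallel connection becomes convolution in $x$.

\subsection{The convolution equations}

For functions on $\RR^2$, we use the transform
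\[
f(v)=\int\tilde f(x)e^{2ix\cdot v}\,dx,\qquad \tilde f(x)=\frac1{\pi^2}\int f(v)e^{-2ix\cdot v}\,dv,
\]
so that $\widetilde{fg}=\tilde f*\tilde g$. Define
\begin{align*}
w(v)&=\E e^{-iXv\cdot v},& h(v)&=\E\big[Xe^{-iXv\cdot v}\big],\\
F(v)&=\E e^{-iCv\cdot v},& F_1(v)&=\E\big[Ce^{-iCv\cdot v}\big].
\end{align*}
These are Schwartz functions by section~\ref{boot}. Equation (\ref{rec}) gives $F=G(w)$ and $F_1=G'(w)h$.

For $a>0$, the Fresnel integral shows that the transform of $e^{-iav\cdot v}$, as a tempered distribution, is $e^{i|x|^2/a}/(\pi ia)$. We may average this identity over $a=X$ or $a=C$, since $R$ and $C$ are integrable. The result is
\begin{equation}\label{transforms}
\begin{aligned}
\pi i\,\tilde w(x)&=\E\big[(1+R)e^{i|x|^2(1+R)}\big],\qquad& \pi i\,\tilde h(x)&=\E e^{i|x|^2(1+R)},\\
\pi i\,\tilde F(x)&=\E\big[Re^{i|x|^2R}\big],& \pi i\,\tilde F_1(x)&=\E e^{i|x|^2R}.
\end{aligned}
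\end{equation}
In particular,
\begin{equation}\label{closed}
\tilde h=e^{i|x|^2}\tilde F_1,\qquad \tilde w=\tilde h+e^{i|x|^2}\tilde F.
\end{equation}

Let $\mathcal A$ be the algebra of functions with $\|f\|=\int|\tilde f|<\infty$. In two dimensions, $\|f\|\le K\|f\|_{H^2}$. Since $w$ is Schwartz and $|w|\le1$, this gives
\begin{equation}\label{powers}
\|w^n\|\le Kn^2\qquad(n\ge1).
\end{equation}
The series for $G(w)$ and $G'(w)h$ therefore converge in $\mathcal A$. Separating the terms with $n=1$ in (\ref{closed}), we obtain, almost everywhere,
\begin{equation}\label{ineq}
(1-p_1)|\tilde h|\le\sum_{n\ge2}np_n\big|\widetilde{w^{n-1}h}\big|,\qquad
(1-p_1)|\tilde w|\le|\tilde h|+\sum_{n\ge2}p_n\big|\widetilde{w^n}\big|.
\end{equation}

\subsection{Bounded exponential weights}

For $0\le b\le1$ and $\Lambda>0$, put
\[
\omega(x)=e^{b\min(|x|,\Lambda)},\qquad \|f\|_\omega=\int\omega|\tilde f|,\qquad D(f)=\int(\omega-1)|\tilde f|.
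\]
These quantities are finite on $\mathcal A$. All constants in the rest of this section are independent of $b$ and $\Lambda$. Since $\omega(x+y)\le\omega(x)\omega(y)$,
\begin{equation}\label{product}
\|fg\|_\omega\le\|f\|_\omega\|g\|_\omega,\qquad D(fg)\le D(f)\|g\|_\omega+\|f\|D(g).
\end{equation}

We need a version of (\ref{product}) in which the terms linear in $D$ have small coefficients. Let $\mathcal E$ consist of those $f\in\mathcal A$ that extend to entire functions on $\mathbb C^2$ with $|f(v+iy)|\le K_fe^{K_f|v|}$ for $v,y\in\RR^2$, $|y|\le2$. This is an algebra. It contains $w$ and $h$ because $0<X<1$.

\begin{lemma}\label{small}
For $f,g\in\mathcal E$ and $\eps>0$, there is $K=K(f,g,\eps)$ such that
\[
D(fg)\le Kb\,\big(1+D(f)+D(g)\big)+\eps\big(D(f)+D(g)\big)+D(f)D(g).
\]
\end{lemma}

\begin{proof}
Polynomials multiplied by $e^{-v\cdot v}$ are dense in the Schwartz space, and hence in $\mathcal A$. Write $f=f_0+f_1$ and $g=g_0+g_1$, with $f_0,g_0$ of this form and $\|f_1\|,\|g_1\|\le\eps$.

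Each of $f_0$, $g_0$, $f_0g$ and $f_1g_0$ is entire and has Gaussian decay in $v$, uniformly for $|y|\le2$. Shifting the integration plane by $-2ix/|x|$ bounds its transform by $Ke^{-4|x|}$. Since $\omega-1\le b|x|e^{|x|}$, all four functions have $D\le Kb$. Now $fg=f_0g+f_1g_0+f_1g_1$, and (\ref{product}) gives
\[
D(f_1g_1)\le\eps D(f_1)+\eps D(g_1)+D(f_1)D(g_1).
\]
It remains to use $D(f_1)\le D(f)+Kb$ and $D(g_1)\le D(g)+Kb$.
\end{proof}

\subsection{The decay estimate}

Put $\Delta=D(w)+D(h)$ and $D_n=D(w^n)+D(w^{n-1}h)$. Integrating (\ref{ineq}) against $\omega-1$ gives
\begin{equation}\label{master}
\Delta\le K\sum_{n\ge2}np_nD_n.
\end{equation}

We first bound $D_n$ for all $n$. Fix $s>1$ with $\sum n^2p_ns^n<\infty$. By (\ref{powers}), there is $l$ with $\|w^l\|\le s^l/2$. If $\Delta\le1$, then (\ref{product}) gives $D(w^j)\le K\Delta$ for $1\le j\le l$. Hence there is $\Delta_0\in(0,1]$ such that $\Delta\le\Delta_0$ implies $\|w^l\|_\omega\le s^l$, and so $\|w^n\|_\omega\le Ks^n$ for all $n\ge1$.

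Assume that $\Delta\le\Delta_0$. For $n>l$, (\ref{product}) gives $D(w^n)\le Ks^n\Delta+s^lD(w^{n-l})$. Iterating this inequality and using (\ref{product}) once more, we obtain
\begin{equation}\label{crude}
D_n\le Kns^n\Delta.
\end{equation}
For each fixed $n\ge2$, Lemma~\ref{small} with $f=w^{n-1}$ and $g\in\{w,h\}$ also gives
\begin{equation}\label{fine}
D_n\le K_{n,\eps}\,b+K_n(\eps\Delta+\Delta^2).
\end{equation}

By (\ref{crude}), we can choose $n_0$ so that the terms with $n>n_0$ contribute at most $\Delta/4$ to (\ref{master}). For the other terms, use (\ref{fine}), with $\eps$ so small that their part linear in $\Delta$ is at most $\Delta/4$. We conclude that
\begin{equation}\label{quadratic}
\Delta\le K_1b+K_2\Delta^2\qquad\text{whenever }\Delta\le\Delta_0.
\end{equation}
Set $\Delta_1=\min(\Delta_0,1/(2K_2))$ and $b_0=\min(1,\Delta_1/(4K_1))$. For fixed $\Lambda$, the quantity $\Delta$ is continuous in $b$ and vanishes at $b=0$. It cannot equal $\Delta_1$ for $b\le b_0$, because (\ref{quadratic}) would then give $\Delta_1\le3\Delta_1/4$. Thus $\Delta<\Delta_1$ at $b=b_0$, for every $\Lambda$. Letting $\Lambda\to\infty$, we get
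\[
\int e^{b_0|x|}\big(|\tilde w|+|\tilde h|\big)\,dx<\infty.
\]

By (\ref{transforms}) and (\ref{closed}), $|\varphi'(|x|^2)|=\pi|\tilde F(x)|\le\pi(|\tilde w(x)|+|\tilde h(x)|)$. In polar coordinates, this gives $\int_0^\infty e^{b_0\sqrt\xi}|\varphi'(\xi)|\,d\xi<\infty$. Since $\varphi$ vanishes at infinity,
\[
|\varphi(\xi)|\le\int_{|\xi|}^\infty|\varphi'|\le Ke^{-b_0\sqrt{|\xi|}}.
\]
This completes the proof of Theorem~\ref{thtree}(ii).

\section{Optimality of the decay}\label{sharp}

\subsection{Growth at complex values of the field}

We prove Theorem~\ref{thtree}(iii) by contradiction. Suppose that $\varphi(\xi)=O(e^{-b\sqrt{|\xi|}})$ for every $b$. By (\ref{exptail}), $G$ is entire, and section~\ref{field} applies. We shall show that (\ref{closed}) makes $w$ and $G(w)$ comparable in size at complex arguments, which is incompatible with the superlinear growth of $G$.

Since $\varphi''$ is bounded, $|\varphi'(\xi)|\le(|\varphi(\xi)|+|\varphi(\xi+t)|)/t+Kt$ for all $t>0$. Taking $t=e^{-b\sqrt\xi}$, we see that $\varphi'(\xi)=O(e^{-b\sqrt{|\xi|}})$ for every $b$ as well. By (\ref{transforms}), the increasing functions
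\[
A(b)=\int(1+|x|^2)e^{2b|x|}|\tilde w(x)|\,dx,\qquad M(b)=\sup_{v\in\RR^2,\,|y|\le b}|w(v+iy)|
\]
satisfy $1\le M(b)\le A(b)<\infty$ for all $b\ge0$.

\medskip\noindent{\it Bounding $M$ by $A$.} As functions of $\xi=|x|^2$, the transforms satisfy $d\tilde h/d\xi=i\tilde w$. Integrating this from infinity and exchanging the order of integration gives
\[
\int e^{2b|x|}|\tilde h|\,dx\le\int|x|^2e^{2b|x|}|\tilde w|\,dx.
\]
By (\ref{closed}), $F$ therefore extends to an entire function bounded by $A(b)$ for $|y|\le b$. The identity $F=G(w)$ extends as well, so
\[
|G(w(v+iy))|\le A(b)\qquad(|y|\le b).
\]
Fix $n\ge2$ with $p_n>0$, and put $s_0=2\sqrt{A(b)/p_n}\ge2$. For $s\ge s_0$, we have $G(s)\ge p_ns^2>A(b)$. Thus $w(v+iy)$ avoids the half-line $[s_0,\infty)$ when $|y|\le b$.

For a real unit vector ${\bf e}$, the function $\psi(\zeta)=\sqrt{s_0-w(v+\zeta{\bf e})}$ is then holomorphic with positive real part on the disc $|\zeta|<b$. The Schwarz lemma gives $|\psi(\zeta)|\le|\psi(0)|(b+|\zeta|)/(b-|\zeta|)$, and $|\psi(0)|^2\le s_0+1$. Taking $\zeta$ imaginary, we obtain
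\begin{equation}\label{MA}
M(b-\delta)\le K(b/\delta)^2A(b)^{1/2}\qquad(0<\delta\le b).
\end{equation}

\medskip\noindent{\it Bounding $A$ by $M$.} Appendix~\ref{appdecay} shows that, for some $\gamma\in(0,1/2]$,
\begin{equation}\label{realdecay}
\int_{|v|>L/2}|w(v)|\,dv\le Ke^{-L^\gamma}\qquad(L\ge1).
\end{equation}
For $b\ge1$, introduce the entire cutoff function
\[
\chi(z)=\frac1{\pi b^2}\int_{|v'|\le L}e^{-(z-v')\cdot(z-v')/b^2}\,dv'.
\]
It satisfies $\int|\chi(v+iy)|\,dv\le e\pi L^2$ for $|y|\le b$. At real arguments, $0\le\chi\le1$, and $1-\chi(v)\le e^{-L^2/(4b^2)}$ for $|v|\le L/2$. Split $w=w\chi+w(1-\chi)$, and shift the integration plane by $-ibx/|x|$ in the transform of the first term. This gives
\[
|\tilde w(x)|\le K\Big(L^2M(b)e^{-2b|x|}+e^{-L^2/(4b^2)}+e^{-L^\gamma}\Big).
\]
For $L=(3b(1+|x|))^{1/\gamma}$, each of the last two terms is at most $e^{-2b|x|}$. Integration in $x$ now yields
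\begin{equation}\label{AM}
A(b-\delta)\le K(b/\delta)^KM(b)\qquad(0<\delta\le1\le b),
\end{equation}
with $K$ independent of $b$ and $\delta$.

\medskip\noindent{\it The contradiction.} Fix $b\ge2$, and put $b_j=b+1-2^{-j}$ for $j\ge0$. Combining (\ref{MA}) and (\ref{AM}) with $\delta=2^{-j-1}$ gives
\[
\ln A(b_{j-1})\le K(j+\ln b)+\tfrac12\ln A(b_j)\qquad(j\ge1).
\]
Since $A(b_j)\le A(b+1)<\infty$, iteration gives $\ln A(b)\le K\ln b$ for all $b\ge2$. But $\tilde w$ is a nonzero continuous function, so $A(b)$ grows at least exponentially. This proves Theorem~\ref{thtree}(iii).

\subsection{Application to the resistance distance distribution}

We can now prove Theorem~\ref{thER}. The law (\ref{poisson}) has exponential moments, so $P_c=r*r$ is a Schwartz function with $\hat P_c=\varphi^2$. Parts (ii) and (iii) of Theorem~\ref{thtree} give (\ref{rate}). The upper bound in (\ref{gevrey}) follows from (\ref{derbound}), since $\sup|P_c^{(k)}|\le\sup|r^{(k)}|$ and $(2k)!\le4^k(k!)^2$.

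Suppose that the limit superior in (\ref{gevrey}) were zero. Then, for every $\eps>0$,
\[
\frac1{2\pi}\int\xi^{2k}|\hat P_c|^2\,d\xi=\Big|\int P_cP_c^{(2k)}\,d\rho\Big|\le K_\eps\,\eps^{2k}(4k)!.
\]
Multiply by $b^{4k}/(4k)!$ and sum over $k$, using $\sum_k t^{4k}/(4k)!=(\cosh t+\cos t)/2$. This gives $\int e^{b\sqrt{|\xi|}}|\hat P_c|^2\,d\xi<\infty$ for every $b$. As $\hat P_c$ is Lipschitz, $|\hat P_c(\xi)|^3\le K\int_\xi^\infty|\hat P_c|^2$. Thus $\hat P_c(\xi)=O(e^{-b\sqrt{|\xi|}})$ for every $b$, contradicting (\ref{rate}).

\section{Large mean degree and narrow peaks}\label{peaks}

This section proves Theorem~\ref{thpeaks}. Here $c$ is large, and constants do not depend on $c$.

For the law (\ref{poisson}), $c-\lambda\to0$. Standard Poisson estimates give $\|1/Z\|_k\le K_k/c$ and $\|Z-c\|_k\le K_k\sqrt c$, and $(Z-c)/\sqrt c$ is asymptotically standard Gaussian. Lemma~\ref{moments} and $0\le1-X\le R$ give $\|1-X\|_k\le K_k/c$. Write
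\[
C=mZ+S,\qquad S=\sum_{i\le Z}(X_i-m).
\]
Since $Z-C=\sum_{i\le Z}(1-X_i)$, we have $\|C-Z\|_k\le K_k$. Thus $\E C=c+O(1)$, and $(C-c)/\sqrt c$ is bounded in every $L^k$ and asymptotically standard Gaussian. Part (i) follows from $R-1/c=-(C-c)/(cC)$.

Next, use the identities
\[
X-\frac c{1+c}=\frac{(C-c)(1-X)}{1+c}=\frac{C-c}{(1+c)^2}-\frac{(C-c)^2(1-X)}{(1+c)^2}.
\]
The last expression gives $m=c/(1+c)+O(c^{-2})$, which is the stated expansion of $1/m$. The middle one shows that $c^{3/2}(X-c/(1+c))$ is bounded in every $L^k$. It is also asymptotically standard Gaussian, because $c(1-X)=c/(1+C)\to1$ in probability. Hence
\[
c^3\operatorname{Var}X\to1,\qquad \|X-m\|_3\le Kc^{-3/2}.
\]
Conditioned on $Z=n$ with $n/c\to1$, Lyapunov's central limit theorem shows that $cS$ is asymptotically standard Gaussian. Part (ii) follows from the independence of the two trees and
\[
R-\frac1{mn}=-\frac S{mn(mn+S)}.
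\]
Since (ii) holds along arbitrary sequences, it holds uniformly for $|n_i-c|\le L\sqrt c$ with $L$ fixed. We call $m^{-1}(1/n_1+1/n_2)$ the center of the pair $(n_1,n_2)$.

For (iii), let $U$ be the union of the intervals of radius $Lc^{-3}$ about the centers with $|n_i-c|\le L\sqrt c$. Given $\eps>0$, we can fix $L\ge1$ so that $\PP(\Omega\notin U)\le\eps$ for all large $c$. The total length of $U$ is at most $KL^3c^{-2}$. Therefore
\[
\int\min(P_c,Q_c)\le\eps+KL^3c^{-2}\sup Q_c=\eps+o(1).
\]

For (iv), consider the pairs for which $s=n_1+n_2\in[2c,2c+\sqrt c]$ and $d=n_1-n_2\in[\sqrt c/2,\sqrt c]$. Their number is of order $c$, and Stirling's formula shows that each has probability of order $1/c$. We have
\[
\frac1{n_1}+\frac1{n_2}=\frac{4s}{s^2-d^2}=\frac4s+\frac{4d^2}{s(s^2-d^2)}.
\]
Consecutive values of $4/s$ differ by $(1+o(1))c^{-2}$, while the last term lies between 0 and $(\frac12+o(1))c^{-2}$. At fixed $s$, raising $d$ by 2 increases the expression by at least $16d/s^3\ge(1+o(1))c^{-5/2}$. Thus the intervals of radius $c^{-5/2}/4$ about these centers are disjoint. They lie in the window $|\rho-2/c|\le2c^{-3/2}$.

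By (ii), the interval of radius $c^{-3}$ about each center has probability at least a constant times $1/c$. It therefore contains a point where $P_c\ge\delta c^2$. Since the total probability is 1, at least half of the larger intervals have probability at most $K/c$. In each of these, on both sides of the center, there is a point at distance between $c^{-5/2}/8$ and $c^{-5/2}/4$ where $P_c\le Kc^{3/2}$. Taking these points as endpoints, and decreasing $\delta$ if necessary, proves (iv).

\section{Discussion}

The limiting resistance distance distribution of the giant component is smooth for every $c>1$, and its uniform Gevrey order is exactly 2. Branching is responsible for both sides of this statement. Convolution of independent branches improves regularity in sections~\ref{smooth} and \ref{field}, and the same nonlinearity limits the improvement in section~\ref{sharp}.

Theorem~\ref{thpeaks} shows how a smooth density can look rough. At large $c$, the main contribution comes from order $c$ pairs of degrees, each spread over a width of order $c^{-3}$, inside an envelope of width $c^{-3/2}$. Histograms with bins proportional to the width of the envelope see the Gaussian predicted in \cite{ACE}, although the density itself has vanishing overlap with it. The factor $1/m$ moves each center away from $1/n_1+1/n_2$ by about $2/c^2$, which is much more than the width of its contribution. This suggests why the peaks in \cite{ACE} could not be matched to those rational numbers. The theorem is asymptotic, however, and does not locate the peaks at a particular small value such as $c=6$.

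Two questions remain open. The lower bound in (\ref{gevrey}) concerns the supremum over the whole line. We expect $P_c$ to be analytic on no subinterval of $(0,\infty)$, but have not proved this. We have also not determined $b_c$, or its behavior as $c$ tends to 1 or to infinity.

\appendix

\section{Sobolev regularity under inversion}\label{appsob}

We prove Lemma~\ref{inversion}. Choose a nonnegative $\chi\in C_c^\infty((1/2,2))$ with $\sum_{j\in\mathbb Z}\chi(2^{-j}x)=1$ for $x>0$, and put $\nu_j=\chi(2^{-j}x)\nu$. Fix $-1<s<s'<\sigma(\nu)$ and an integer $k\ge0$. Let $\nu_j'$ denote either $J\nu_j$ or $x^k\nu_j$.

Dilation by $2^j$ has norm at most $K2^{K|j|}$ on $H^{s'}(\RR)$. Multiplication by a fixed smooth compactly supported function is bounded on this space. So is the action of $J$ on distributions supported in $[1/2,2]$. Rescaling to that interval gives
\[
\|\nu_j'\|_{H^{s'}}\le K2^{K|j|}.
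\]
The $H^{-1}$ norm of a positive measure is bounded by a constant times its mass. The moment assumption therefore gives $\|\nu_j'\|_{H^{-1}}\le K_L2^{-L|j|}$ for every $L$. Interpolation between these two estimates shows that $\sum_j\|\nu_j'\|_{H^s}<\infty$.

Thus $\sigma(J\nu)\ge\sigma(\nu)$ and $\sigma(x^k\nu)\ge\sigma(\nu)$. Applying the first inequality to $J\nu$ gives equality. If $\sigma(\nu)=\infty$, the second shows that $x^k\nu\in H^s$ for all $k$ and $s$, so $\nu$ has a Schwartz density.

\section{Decay at real values of the field}\label{appdecay}

We prove (\ref{realdecay}), assuming (\ref{derbound}) for one value of $b$. Put $\mathcal Lf=((1+\rho)^2f)'$. Repeated integration by parts in $\E e^{-i\xi X}=\int_0^\infty e^{-i\xi/(1+\rho)}r(\rho)\,d\rho$ gives
\[
|\xi|^k|\E e^{-i\xi X}|\le\int_0^\infty|\mathcal L^kr|\,d\rho.
\]
There are no boundary terms, since $r$ is Schwartz and vanishes to every order at 0. By induction, $\mathcal L^kr$ is a linear combination of the functions $(1+\rho)^{k+j}r^{(j)}$ with $0\le j\le k$. The coefficients are nonnegative, with sum at most $(2k+1)^k$.

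For $k\ge2$ and $j\le k$, the Cauchy-Schwarz inequality and further integration by parts give
\begin{align*}
\Big(\int_0^\infty(1+\rho)^{2k}|r^{(j)}|\,d\rho\Big)^2
&\le\int_0^\infty(1+\rho)^{4k+2}|r^{(j)}|^2\,d\rho\\
&=\Big|\int_0^\infty r\;\frac{d^j}{d\rho^j}\Big[(1+\rho)^{4k+2}r^{(j)}\Big]d\rho\Big|\\
&\le k^{Kk}\,\E(1+R)^{4k+2}.
\end{align*}
The last step uses the Leibniz rule and (\ref{derbound}). By Lemma~\ref{moments}, the expectation is also at most $k^{Kk}$. Hence $|\E e^{-i\xi X}|\le(k^K/|\xi|)^k$ for all $k\ge2$. Taking $k=\lfloor(|\xi|/e)^{1/K}\rfloor$ for large $|\xi|$ gives $|w(v)|\le Ke^{-|v|^{2\gamma}}$ for some $\gamma\in(0,1/2]$. This implies (\ref{realdecay}).

\begin{thebibliography}{99}

\bibitem{KR} D.~J.~Klein and M.~Randi\'c, {\it Resistance distance,} J. Math. Chem. {\bf 12} (1993) 81.

\bibitem{LP} R.~Lyons and Y.~Peres, {\it Probability on trees and networks} (Cambridge, 2016).

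\bibitem{LRH} U.~von Luxburg, A.~Radl and M.~Hein, {\it Hitting and commute times in large random neighborhood graphs,} J. Mach. Learn. Res. {\bf 15} (2014) 1751.

\bibitem{Syl} J.~Sylvester, {\it Random walk hitting times and effective resistance in sparsely connected Erd\H{o}s-R\'enyi random graphs,} J. Graph Th. {\bf 96} (2021) 44, arXiv:1612.00731.

\bibitem{ACE} P.~Akara-pipattana, T.~Chotibut and O.~Evnin, {\it Resistance distance distribution in large sparse random graphs,} arXiv:2107.12561.

\bibitem{GK1} G.~Grimmett and H.~Kesten, {\it Random electrical networks on complete graphs,} J. London Math. Soc. {\bf 30} (1984) 171.

\bibitem{GK2} G.~Grimmett and H.~Kesten, {\it Random electrical networks on complete graphs II: proofs,} arXiv:math/0107068.

\bibitem{LPP} R.~Lyons, R.~Pemantle and Y.~Peres, {\it Unsolved problems concerning random walks on trees,} in {\it Classical and modern branching processes} (Springer, 1997) p.~223.

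\bibitem{Lyons} R.~Lyons, {\it Singularity of some random continued fractions,} J. Theor. Probab. {\bf 13} (2000) 535.

\bibitem{SSU} K.~Simon, B.~Solomyak and M.~Urba\'nski, {\it Invariant measures for parabolic IFS with overlaps and random continued fractions,} Trans. Amer. Math. Soc. {\bf 353} (2001) 5145.

\bibitem{CLG} N.~Curien and J.-F.~Le Gall, {\it The harmonic measure of balls in random trees,} Ann. Probab. {\bf 45} (2017) 147.

\bibitem{Li} J.~Li, {\it Decrease of Fourier coefficients of stationary measures,} Math. Ann. {\bf 372} (2018) 1189.

\bibitem{FJ} J.~A.~Fill and S.~Janson, {\it Smoothness and decay properties of the limiting Quicksort density function,} in {\it Mathematics and computer science} (Birkh\"auser, 2000) p.~53.

\bibitem{CK} M.~Campanino and A.~Klein, {\it A supersymmetric transfer matrix and differentiability of the density of states in the one-dimensional Anderson model,} Comm. Math. Phys. {\bf 104} (1986) 227.

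\bibitem{AK} V.~Acosta and A.~Klein, {\it Analyticity of the density of states in the Anderson model on the Bethe lattice,} J. Stat. Phys. {\bf 69} (1992) 277.

\bibitem{BL} J.~L.~Bona and Y.~A.~Li, {\it Decay and analyticity of solitary waves,} J. Math. Pures Appl. {\bf 76} (1997) 377.

\bibitem{EHL} M.~B.~Erdo\u{g}an, D.~Hundertmark and Y.-R.~Lee, {\it Exponential decay of dispersion managed solitons for vanishing average dispersion,} Math. Res. Lett. {\bf 18} (2011) 11.

\end{thebibliography}
\end{document}
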